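\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\Lc}{\mathcal L}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Gc}{\mathcal G}
\newcommand{\Hc}{\mathcal H}
\newcommand{\Rc}{\mathcal R}
\newcommand{\Sb}{\mathbb S}
\newcommand{\Vb}{\mathbb V}
\newcommand{\ts}{\theta_*}
\newcommand{\tml}{\theta_{\mathrm{ML}}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}

\title{Tuning a Kalman filter on a long record\\ at nearly the cost of running it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Backpropagation gives one gradient of the Kalman filter's likelihood in $O(Nd^3)$ operations, for $N$ steps in state dimension $d$. We bound the cost of the entire tuning procedure. Consider a single record of a linear Gaussian system with known, arbitrarily time-varying matrices, whose constant noise covariances are known only within a factor $\kappa$. We give a randomized algorithm that uses $\tilde O((N+d^4)d^3)$ exact arithmetic operations, where $\tilde O$ hides powers of $\log(Nd\kappa)$. With high probability, and without any stability, observability or identifiability assumption, the tuned filter has excess loss $\tilde O(d^4)$ in total over the horizon. If the Fisher information on relative changes of the covariances exceeds a threshold $\tilde O(d^4)$, the algorithm finds the global maximum likelihood estimate in the prior range. Under the same assumptions, every method that uses only values, gradients and Hessian--vector products of the likelihood needs $\Omega(d^2)$ of them in the worst case. The main tool is a spectral approximation of the whole damped information matrix in $\tilde O(Nd^3+d^6)$ operations.
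\end{abstract}

\section{Introduction}

The accuracy of a Kalman filter (KF) depends on the covariances $Q$ and $R$ of the process and measurement noises, which usually have to be inferred from a recorded trajectory. The classical ways to maximize their likelihood are descent or scoring methods based on the sensitivity equations \cite{gupta}, and expectation-maximization (EM) \cite{shumway}. For $N$ steps in dimension $d$, the filter costs $O(Nd^3)$ operations and the sensitivity equations cost $O(Nd^5)$. Parellier, Barrau and Bonnabel \cite{pbb} gave closed-form backward equations that deliver the full gradient of a general loss in $O(Nd^3)$. For the likelihood, see also \cite{koopman}.

A cheap gradient does not by itself make tuning cheap. The loss is not convex, and it may be very badly conditioned. Scoring deals with the conditioning, but the standard evaluations of the Hessian or information matrix take at least one pass per parameter \cite{gupta,kitagawa,geoga}, which brings back the cost $Nd^5$.

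Existing guarantees concern other questions. Autocovariance least squares \cite{odelson} optimizes a different criterion, and a time-varying version converges under uniform observability, controllability and excitation conditions \cite{moghe}. The likelihood of a linear covariance model behaves well when the number of independent samples is a large enough multiple of their dimension \cite{zwiernik}, whereas a trajectory is one sample of very large dimension. For time-invariant systems, Simpson and Diehl \cite{simpson} prove that local optimization of the steady-state gain is asymptotically consistent, and they raise the question of algorithms with fast, guaranteed convergence. We know of no earlier bound close to $Nd^3$ on the total cost of maximum likelihood tuning for general time-varying systems.

We assume throughout that the record comes from the model, with Gaussian noises whose constant covariances lie in a known range of ratio $\kappa$. Writing $\tilde O$ for bounds up to powers of $\log(Nd\kappa)$, we prove the following.
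\begin{itemize}
\item In $\tilde O((N+d^4)d^3)$ operations one obtains, with high probability, a filter whose total excess loss is $\tilde O(d^4)$. The system matrices are arbitrary, and no norm, forgetting time or condition number of the system enters either bound.
\item If the record carries information above a threshold $\tilde O(d^4)$, the \emph{global} maximizer of the likelihood over the range is obtained at the same cost. For $N\ge d^4$ this is the cost of polylogarithmically many runs of the filter.
\item For every system, the information matrix, damped by a term of order $d^2$, can be approximated to constant relative accuracy in all directions in $\tilde O(Nd^3+d^6)$ operations.
\item On some problems covered by the second item, any optimizer that sees only values, gradients and Hessian--vector products needs $\Omega(d^2)$ of them. This includes gradient descent, quasi-Newton methods and EM. In the worst case, such methods lose in iterations the factor $d^2$ that backpropagation saves per iteration.
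\end{itemize}

Several ingredients are borrowed. Scoring as iterated weighted least squares goes back to Anderson \cite{anderson}. Log-determinant penalties on covariances are used in \cite{chung}, and geometric refinement of a covariance bound in \cite{kamath}. The row sampling scheme is that of \cite{spielman,lmp,kapralov}, and sketched Newton steps are studied in \cite{pilanci}. The lower bound uses the hidden random matrix method \cite{braverman}, with a Haar matrix as in \cite{derezinski}; see \cite{wu} for a related linear bound on matrix--vector products. The new steps are a global analysis of a modified scoring iteration on one trajectory, a cutting argument that makes row sampling cheap even if the filter never forgets, and the embedding of a hard linear algebra problem in a correctly specified Kalman likelihood.

Section~\ref{sec:prelim} sets the notation. Section~\ref{sec:main} gives the main result and the algorithm, and Section~\ref{sec:lower} the comparison with gradient-based tuning. All proofs are in the Appendix.

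\section{Preliminaries}\label{sec:prelim}

\subsection{Kalman filter equations}

For $1\le n\le N$, let
\[
x_n=F_nx_{n-1}+G_nw_n,\qquad y_n=H_nx_n+v_n,
\]
with $x_n\in\mathbb R^d$, $w_n\in\mathbb R^q$, $y_n\in\mathbb R^m$ and $q,m\le d$. The vectors $x_0\sim\mathcal N(0,P_0)$, $w_n\sim\mathcal N(0,Q)$ and $v_n\sim\mathcal N(0,R)$ are independent. The matrices $F_n,G_n,H_n$ and $P_0\succeq0$ are known and deterministic, and otherwise arbitrary. Known inputs are handled by subtracting the mean of $y_n$. Starting from $\hat x_{0|0}=0$ and $P_{0|0}=P_0$, the filter computes
\begin{align*}
\hat x_{n|n-1}&=F_n\hat x_{n-1|n-1}, & P_{n|n-1}&=F_nP_{n-1|n-1}F_n^T+G_nQG_n^T,\\
z_n&=y_n-H_n\hat x_{n|n-1}, & S_n&=H_nP_{n|n-1}H_n^T+R,\qquad K_n=P_{n|n-1}H_n^TS_n^{-1},\\
\hat x_{n|n}&=\hat x_{n|n-1}+K_nz_n, & P_{n|n}&=(I-K_nH_n)P_{n|n-1}.
\end{align*}

The parameter is $\theta=\operatorname{diag}(Q,R)$, a matrix of size $r=q+m\le 2d$. Let $\Sb$ be the space of symmetric matrices with this block structure. We are given a linear subspace $\Vb\subseteq\Sb$, for instance $\Sb$ itself or the diagonal matrices, a positive definite $\theta_0\in\Vb$, and $\kappa\ge2$. The record is generated with an unknown parameter
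\[
\ts\in\Theta=\{\theta\in\Vb:\ \theta_0/\kappa\preceq\theta\preceq\theta_0\}.
\]
Only $\log\kappa$ will matter, so this range may be very crude.

\subsection{Loss function}

The stacked record $y\in\mathbb R^{Nm}$ has covariance $\Sigma(\theta)=\Sigma(0)+\dot\Sigma(\theta)$. Here $\Sigma(0)\succeq0$ is the contribution of $x_0$, and $\dot\Sigma$ is linear and preserves the order $\preceq$. The negative log-likelihood, or energy, is
\[
\Lc(\theta)=\sum_{n=1}^N\bigl(\log\det S_n+z_n^TS_n^{-1}z_n\bigr)=\log\det\Sigma(\theta)+y^T\Sigma(\theta)^{-1}y .
\]
Its gradient costs $O(Nd^3)$ operations \cite{pbb}. The \emph{excess loss} $\Rc(\theta)$ is the expectation of $\Lc(\theta)-\Lc(\ts)$ on an independent record of the same system. It is twice the Kullback--Leibler divergence between the laws of the whole record, and it is not divided by $N$.

\subsection{Relative norms and information}

For $X\succ0$ and symmetric $E$, put
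\[
\|E\|_X=\|X^{-1/2}EX^{-1/2}\|_F,\qquad |E|_X=\|X^{-1/2}EX^{-1/2}\|_\op .
\]
If $X\preceq cX'$, then $\|E\|_{X'}\le c\|E\|_X$ and $|E|_{X'}\le c|E|_X$.

Stack the normalized innovations $e_n=S_n^{-1/2}z_n$ of the filter tuned with $\theta$ into $e=U_\theta y$, so that $U_\theta\Sigma(\theta)U_\theta^T=I$. Cholesky factors may serve as the square roots $S_n^{1/2}$. For $\Delta\in\Sb$ define
\[
\Psi_\theta(\Delta)=U_\theta\dot\Sigma(\Delta)U_\theta^T,\qquad
\Ic_\theta(\Delta)=\|\Psi_\theta(\Delta)\|_F^2=\|\dot\Sigma(\Delta)\|_{\Sigma(\theta)}^2 .
\]
The true covariance of $e$ is $\Gamma_\theta=I+\Psi_\theta(\ts-\theta)$. With $\Psi=\Psi_\theta(\Delta)$, differentiation gives
\begin{equation}\label{eq:der}
\mathrm D\Lc(\theta)[\Delta]=\tr\Psi-e^T\Psi e,\qquad
\mathrm D^2\Lc(\theta)[\Delta,\Delta]=2e^T\Psi^2e-\tr\Psi^2 .
\end{equation}
Thus the quadratic form $\Ic_\theta$ is twice the Fisher information. Since $\dot\Sigma$ preserves order,
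\begin{gather}
\|\Psi_\theta(\Delta)\|_\op\le|\Delta|_\theta,\qquad \Ic_\theta(\Delta)\le Nm\,|\Delta|_\theta^2,\label{eq:contr}\\
\theta\preceq c\,\theta',\ c\ge1\quad\Longrightarrow\quad\Sigma(\theta)\preceq c\,\Sigma(\theta')\ \text{ and }\ \Ic_{\theta'}\le c^2\,\Ic_\theta.\label{eq:mono}
\end{gather}
We write $\Psi_*,\Ic_*$ for $\Psi_{\ts},\Ic_{\ts}$, and measure the information in the record by
\[
\gamma=\min_{\Delta\in\Vb\setminus\{0\}}\ \Ic_*(\Delta)\big/|\Delta|_{\ts}^2 .
\]
Equivalently, $\sqrt{2/\gamma}$ is the largest Cram\'er--Rao bound on the relative standard deviation of a variance $u^T\theta u$.

\section{Main result}\label{sec:main}

We count exact operations on real numbers, including square roots and random draws, with ordinary matrix multiplication. All implied constants are absolute.

\subsection{Main theorem}

\begin{theorem}[Tuning at nearly the cost of filtering]\label{thm:main}
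There is an absolute constant $C$ with the following property. In the setting of Section~\ref{sec:prelim}, let $\delta,\eta\in(0,\frac12)$ and $\ell=\log(Nd\kappa/\delta)$. With probability at least $1-\delta$ over the record and its own random draws, the algorithm of Section~\ref{sec:algo} behaves as follows.
\begin{enumerate}
\item[(a)] Its first phase takes $O((N+d^4)d^3\ell^3)$ operations and returns $\bar\theta\in\Theta$ with $\Rc(\bar\theta)\le Cd^4\ell^4$.
\item[(b)] If $\gamma\ge Cd^4\ell^3$, then $\Lc$ has a unique global minimizer $\tml$ on $\Theta$. The second phase takes $O((N+d^4)d^3(\ell+\log\frac1\eta)^2)$ operations and returns $\hat\theta\in\Theta$ with
\[
\|\hat\theta-\tml\|_{\ts}\le\eta,\qquad \Lc(\hat\theta)\le\Lc(\tml)+\eta .
\]
\end{enumerate}
\end{theorem}

Part (a) applies even when $Q$ and $R$ cannot be identified. The excess loss per step is then still $\tilde O(d^4/N)$. Part (b) bounds only the smallest information from below, and puts no restriction on the condition number of $\Ic_*$.

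\subsection{The algorithm}\label{sec:algo}

With $C_0$ a large absolute constant, set
\[
\mu=C_0d^2\ell,\qquad\lambda=12r\mu,\qquad T=\bigl\lceil\log_2(\kappa\sqrt{Nm})\bigr\rceil .
\]

\paragraph{First phase.} Start from the upper bound $\theta_0$. For $t=0,\dots,T-1$, let $\theta_t^\sharp$ be the minimizer over $\Theta$ of the strictly convex function
\begin{equation}\label{eq:model}
f_t(\theta)=\mathrm D\Lc(\theta_t)[\theta-\theta_t]+\tfrac12\Ic_{\theta_t}(\theta-\theta_t)+\tfrac\mu2\|\theta\|_{\theta_t}^2-\lambda\log\det\theta .
\end{equation}
Compute $\theta_t^+\in\Theta$ close to it, and move halfway:
\begin{equation}\label{eq:step}
\|\theta_t^+-\theta_t^\sharp\|_{\theta_t}\le\frac1{4\kappa\sqrt{Nm}},\qquad\theta_{t+1}=\tfrac12(\theta_t+\theta_t^+).
\end{equation}
Return $\bar\theta=\theta_T$.

The first two terms of \eqref{eq:model} are those of a scoring step. The penalties prevent the filter from becoming overconfident by more than a factor $2r$. The half step makes the weight of past errors shrink as fast as the information metric can grow, so that errors add up without being amplified.

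\paragraph{Second phase.} Compute once the quadratic form $\Hc$ of Theorem~\ref{thm:info} below, at $\bar\theta$ and with $\varepsilon=\frac15$. Starting from $\vartheta=\bar\theta$, replace $\vartheta$ repeatedly by an approximate minimizer over $\theta\in\Theta$ of
\begin{equation}\label{eq:second}
\mathrm D\Lc(\vartheta)[\theta-\vartheta]+\tfrac12\Hc(\theta-\vartheta).
\end{equation}
Stop after $O(\ell+\log\frac1\eta)$ steps.

\subsection{Numerical cost}

Forming the Hessian of \eqref{eq:model} column by column would cost $O(Nd^5)$. The next result avoids this. It does not involve the measurements, so it also applies to the design of experiments.

\begin{theorem}[The damped information matrix]\label{thm:info}
Let $\theta\in\Sb$ be positive definite, $\varepsilon,\delta\in(0,\frac12)$ and $\mu\ge800d^2/\varepsilon^2$. Put $\Gc_\theta(\Delta)=\Ic_\theta(\Delta)+\mu\|\Delta\|_\theta^2$. In
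\[
O\bigl((Nd^3+d^6)\,\varepsilon^{-2}\log^2(Nd/\delta)\bigr)
\]
operations one can compute the matrix of a quadratic form $\Hc$ such that, with probability at least $1-\delta$,
\[
(1-\varepsilon)\,\Gc_\theta(\Delta)\le\Hc(\Delta)\le(1+\varepsilon)\,\Gc_\theta(\Delta)\qquad\text{for all }\Delta\in\Sb .
\]
\end{theorem}

The count behind this bound is short. The form $\Ic_\theta$ is a sum of $O(Nd^2)$ squared linear forms, of which a weighted sample of $\tilde O(d^2)$ suffices. Each one is obtained by backpropagating two \emph{vectors}, at cost $O(d^2)$ per step. Cutting the record into $d$ pieces limits each backpropagation to about $N/d$ steps, for a total of $\tilde O(Nd^3)$. The cuts change $\Psi_\theta(\Delta)$ by a matrix of rank $O(d^2)$, however long the filter's memory is, and the damping absorbs this change.

In the algorithm, $\Hc$ serves only as a preconditioner. Neither the cuts nor the sampling change the points being computed.

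\section{Comparison with gradient-based tuning}\label{sec:lower}

A \emph{query} at a positive definite $\theta$ returns $\Lc(\theta)$, its gradient, and the product of its Hessian with one chosen direction. A \emph{query method} knows $N$, $d$ and $\Theta$, and has access to the system and the record only through queries. It may be randomized and may compute without limit between queries.

This class contains gradient descent in any fixed parametrization, including the square-root form used in \cite{pbb}, as well as quasi-Newton and Newton--CG methods. It also contains EM, whose update is $Q\leftarrow Q-\frac1NQ\frac{\partial\Lc}{\partial Q}Q$, and likewise for $R$.

\begin{theorem}[Query methods need $\Omega(d^2)$ passes]\label{thm:lower}
For every sufficiently large $d$ divisible by $4$, there is a family of problems with $\Vb=\Sb$, $\theta_0=2I$, $\kappa=4$, $m=1$ and a common horizon $N\ge d^4$ polynomial in $d$, such that:
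\begin{enumerate}
\item[(i)] every problem satisfies the hypothesis of Theorem~\ref{thm:main}(b) with $\delta=\frac1{10}$;
\item[(ii)] for every query method that makes at most $d^2/100$ queries and returns $\hat\theta\in\Theta$, there is a problem in the family on which $\Lc(\hat\theta)\ge\min_\Theta\Lc+\sqrt N$ with probability at least $\frac12$.
\end{enumerate}
\end{theorem}

The probability is over the method's draws and over the record, which is generated by the model. At the general-purpose price of $Nd^3$ per query, a query method spends order $Nd^5$ operations on these problems. Theorem~\ref{thm:main} solves them to constant accuracy in $O(Nd^3\log^3d)$.

\section{Conclusion}

For a correctly specified linear Gaussian model and a long, sufficiently informative record, global maximum likelihood tuning of constant noise covariances costs only a polylogarithmic factor more than running the filter. In the worst case this cannot be achieved by handing the gradient to a generic optimizer. The backward recursion has to be used on individual terms of the information as well.

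Some limits remain. Counting parameters suggests $d^2$ in place of $d^4$ in the excess loss and in the information threshold, and we do not know whether this is attainable at the same cost. The constants are large and have not been optimized. We have neither analyzed rounding errors nor run experiments. Covariances that depend nonlinearly on the weights of a neural network are not covered.

\appendix
\section{Appendix: Derivation of the results}

Sections~\ref{app:rec}--\ref{app:sample} prove Theorem~\ref{thm:info}, Sections~\ref{app:dev}--\ref{app:second} prove Theorem~\ref{thm:main}, and Section~\ref{app:lower} proves Theorem~\ref{thm:lower}.

\subsection{Closed-form recursions for the information}\label{app:rec}

Write $\theta=LL^T$ with $L$ block diagonal, and $\Delta=LZL^T$ with $Z\in\Sb$, so that $\|\Delta\|_\theta=\|Z\|_F$. Write the stacked noise $(w_n,v_n)$ as $L\xi_n$. The error $\zeta_n=x_n-\hat x_{n|n}$ and the normalized innovation obey
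\begin{equation}\label{eq:real}
\zeta_n=A_n\zeta_{n-1}+B_n\xi_n,\qquad e_n=C_n\zeta_{n-1}+D_n\xi_n,
\end{equation}
where one run of the filter provides
\begin{align*}
A_n&=(I-K_nH_n)F_n, & B_n&=[\,(I-K_nH_n)G_n,\ -K_n\,]L,\\
C_n&=S_n^{-1/2}H_nF_n, & D_n&=S_n^{-1/2}[\,H_nG_n,\ I\,]L .
\end{align*}
Let $M$ be the block lower triangular matrix that maps $(\xi_n)$ to $(e_n)$ when $\zeta_0=0$. Then $\Psi_\theta(\Delta)=M(I_N\otimes Z)M^T$. Taking $Z=I$ in \eqref{eq:contr} gives $\|M\|_\op\le1$.

Starting from $X_0=0$ and $W_N=0$, define
\begin{equation}\label{eq:rec}
\begin{aligned}
X_n&=A_nX_{n-1}A_n^T+B_nZB_n^T, &\quad E_n&=C_nX_{n-1}C_n^T+D_nZD_n^T,\\
Y_n&=A_nX_{n-1}C_n^T+B_nZD_n^T, & W_{n-1}&=C_n^TC_n+A_n^TW_nA_n .
\end{aligned}
\end{equation}
The first three are the covariance recursions of \eqref{eq:real} for white inputs of covariance $Z$, extended by linearity to all $Z$. Hence block $(n,n)$ of $M(I_N\otimes Z)M^T$ is $E_n$, and block $(k,n)$ is $C_kA_{k-1}\cdots A_{n+1}Y_n$ for $k>n$. Factor $W_n=V_n^TV_n$. Summing the squared norms of the blocks gives
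\begin{equation}\label{eq:sos}
\|M(I_N\otimes Z)M^T\|_F^2=\sum_{n=1}^N\bigl(\|E_n\|_F^2+2\|V_nY_n\|_F^2\bigr)=\|JZ\|^2 .
\end{equation}
The linear map $J$ lists the entries of all the $E_n$ and $\sqrt2\,V_nY_n$. It has at most $2Nd^2$ rows, and \eqref{eq:rec} applies it in $O(Nd^3)$ operations.

Backpropagation through \eqref{eq:rec} gives the gradient of $\Ic_\theta$ at the same cost. Explicitly, with $\bar X_N=0$ and $\sym$ denoting the symmetric part,
\begin{align*}
\bar X_{n-1}&=A_n^T\bar X_nA_n+C_n^TE_nC_n+2\sym(A_n^TW_nY_nC_n),\\
J^TJZ&=\text{projection on $\Sb$ of }\sum_n\bigl(B_n^T\bar X_nB_n+D_n^TE_nD_n+2\sym(B_n^TW_nY_nD_n)\bigr).
\end{align*}

\subsection{Cutting the record}

Split $\{1,\dots,N\}$ into at most $d$ intervals of length at most $\lceil N/d\rceil$. In \eqref{eq:real}, replace $A_n$ and $C_n$ by zero at the first index of each interval. The new input--output matrix $M^\circ$ is the block diagonal part of $M$ with respect to the intervals, so $\|M^\circ\|_\op\le1$. Identity \eqref{eq:sos} holds for any system of the form \eqref{eq:real}, and here it defines a map $J^\circ$ with $\|J^\circ\|_\op^2\le Nm$.

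Earlier inputs act on an interval only through the $d$-dimensional state at its start. Therefore $M-M^\circ$ has rank at most $d^2$. With $\mathbf Z=I_N\otimes Z$, the matrix
\[
M\mathbf ZM^T-M^\circ\mathbf ZM^{\circ T}=(M-M^\circ)\mathbf ZM^T+M^\circ\mathbf Z(M-M^\circ)^T
\]
has rank at most $2d^2$. By its left-hand expression, its operator norm is at most $2\|Z\|_\op$. Its Frobenius norm is thus at most $\sqrt8\,d\,\|Z\|_F$. Put $\Gc^\circ(\Delta)=\|J^\circ Z\|^2+\mu\|Z\|_F^2$. The triangle inequality and $\mu\ge800d^2/\varepsilon^2$ give
\begin{equation}\label{eq:cut}
\bigl|\Gc^\circ(\Delta)^{1/2}-\Gc_\theta(\Delta)^{1/2}\bigr|\le\sqrt8\,d\,\|Z\|_F\le\tfrac\varepsilon{10}\,\Gc_\theta(\Delta)^{1/2}.
\end{equation}

An entry of $J^\circ Z$ has the form $u^TX_{n-1}v+u'^TZv'$, with four vectors computable in $O(d^2)$ operations. Its coefficients in $Z$ are obtained by iterating
\[
u^TX_kv=(A_k^Tu)^TX_{k-1}(A_k^Tv)+(B_k^Tu)^TZ(B_k^Tv).
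\]
Each step costs $O(d^2)$, and the recursion stops at the first cut. So \emph{any row of $J^\circ$ costs $O(Nd+d^2)$ operations}.

\subsection{Sampling the rows}\label{app:sample}

We follow \cite{spielman,lmp,kapralov}. Use an orthonormal basis of $\Sb$, whose dimension is at most $2d^2$, and let $j_i^T$ be the rows of $J^\circ$. Put $\ell'=\log(Nd/\delta)$ and $k_0=\lceil\log_2(Nm)\rceil$. For $k=k_0,\dots,0$ in turn, we approximate
\[
\Omega_k=J^{\circ T}J^\circ+2^k\mu I
\]
within factors $1\pm\varepsilon/2$.

At stage $k$ we hold a matrix $\tilde\Omega$ with $\frac12\Omega_k\preceq\tilde\Omega\preceq3\Omega_k$. For $k=k_0$ it is $2^{k_0}\mu I$. Afterwards it is the previous output, since $\Omega_k\preceq\Omega_{k+1}\preceq2\Omega_k$. Apply $J^\circ$ to $O(\ell')$ independent vectors of law $\mathcal N(0,\tilde\Omega^{-1})$, and let $\tau_i$ be the mean square of the $i$th entries. By the $\chi^2$ tail bound and a union bound, every $\tau_i$ is within a factor $2$ of $j_i^T\tilde\Omega^{-1}j_i$, except with probability $\delta/(2k_0+2)$. It is then within a factor $6$ of $j_i^T\Omega_k^{-1}j_i$, and these last numbers sum to at most $2d^2$.

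If all $\tau_i$ vanish, then $J^\circ=0$ and we output $2^k\mu I$. Otherwise draw $s$ indices independently, with probabilities $\pi_i$ proportional to $\tau_i$. Output $2^k\mu I$ plus the average of the sampled matrices $j_ij_i^T/\pi_i$. After congruence by $\Omega_k^{-1/2}$, these matrices are positive semidefinite, have norm $O(d^2)$, and have mean at most $I$. The matrix Bernstein inequality \cite{tropp} shows that their average deviates from its mean by more than $\varepsilon/2$ with probability at most $4d^2\exp(-cs\varepsilon^2/d^2)$, for an absolute $c>0$. This is at most $\delta/(2k_0+2)$ for some $s=O(d^2\ell'/\varepsilon^2)$.

One stage costs $O(d^6+\ell'Nd^3+s(Nd+d^4))$, and there are $O(\ell')$ stages. The last output approximates $\Gc^\circ$ within factors $1\pm\varepsilon/2$. Together with \eqref{eq:cut}, this proves Theorem~\ref{thm:info}.\qed

\subsection{Uniform deviation bounds}\label{app:dev}

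From now on $\mu=C_0d^2\ell$. The iterates depend on the record, so we need bounds that are uniform in $\theta$. Let $b_i$ be the eigenvalues of $\Psi_*(\theta-\ts)$, and put $h(\theta)=\sum_i\min(b_i^2,1)$. Since $|b_i|\le|\theta-\ts|_{\ts}$, for $\theta\in\Theta$ we have
\begin{equation}\label{eq:h}
h(\theta)\ge\frac{\Ic_*(\theta-\ts)}{\max(1,|\theta-\ts|_{\ts}^2)}\ge\gamma\min(1,|\theta-\ts|_{\ts}^2).
\end{equation}
In particular, $h(\theta)<\gamma$ implies $\Ic_*(\theta-\ts)\le h(\theta)$.

\begin{lemma}\label{lem:dev}
If $C_0$ is large enough, the following holds with probability at least $1-\delta/2$. For all $\theta\in\Theta$, $\Delta\in\Sb$ and $j\in\{1,2\}$, with $e=U_\theta y$, $\Psi=\Psi_\theta(\Delta)$ and $a=\max(1,\|\Gamma_\theta\|_\op)$, we have $\|e\|^2\le4\kappa Nm/\delta$ and
\begin{align}
|e^T\Psi^je-\tr(\Gamma_\theta\Psi^j)|&\le a\,|\Delta|_\theta^{j-1}\bigl(\sqrt\mu\,\|\Psi\|_F+\mu|\Delta|_\theta\bigr),\label{eq:dev}\\
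\Lc(\theta)-\Lc(\ts)&\ge h(\theta)/9-\mu.\label{eq:lik}
\end{align}
\end{lemma}

\begin{proof}
First fix $\theta$ and $\Delta$. For a standard Gaussian vector $g$ and a symmetric matrix $B$,
\[
\mathbb P\bigl(|g^TBg-\tr B|>2\sqrt t\,\|B\|_F+2t\|B\|_\op\bigr)\le2\exp(-t).
\]
This is the standard consequence \cite{laurent} of the bound $\log\mathbb E\exp(s(g_1^2-1))\le s^2/(1-2|s|)$ for $|s|<\frac12$. Take $B=\Gamma_\theta^{1/2}\Psi^j\Gamma_\theta^{1/2}$ and $t=\mu/16$, and use \eqref{eq:contr}. Then \eqref{eq:dev} holds with its right side halved, except with probability $2\exp(-\mu/16)$.

For \eqref{eq:lik} we use the classical Hellinger affinity argument, see e.g.\ \cite{wong}. A Gaussian integral gives
\[
\mathbb E\exp\Bigl(-\frac{\Lc(\theta)-\Lc(\ts)}4\Bigr)=\prod_i\Bigl(1+\frac{b_i^2}{4(1+b_i)}\Bigr)^{-1/4}\le\exp\Bigl(-\frac{h(\theta)}{36}\Bigr).
\]
Indeed $b^2/(4(1+b))\ge\min(b^2,1)/8$ for $b>-1$, and $\log(1+x/8)\ge x/9$ on $[0,1]$. By Markov's inequality, \eqref{eq:lik} holds with $\mu/2$ in place of $\mu$, except with probability $\exp(-\mu/8)$.

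We now pass to all $(\theta,\Delta)$. By homogeneity assume $|\Delta|_{\ts}=1$, so that the right side of \eqref{eq:dev} is at least $\kappa^{-2}$. The vector $g=U_{\ts}y$ is standard Gaussian, and $\|g\|^2\le4Nm/\delta$ except with probability $\delta/4$. Put $K=(I+\Psi_*(\theta-\ts))^{-1}$ and $E=\Psi_*(\Delta)$. Then
\begin{gather*}
\|e\|^2=g^TKg,\qquad e^T\Psi^je=g^T(KE)^jKg,\qquad\tr(\Gamma_\theta\Psi^j)=\tr((KE)^jK),\\
\|\Psi\|_F=\|K^{1/2}EK^{1/2}\|_F,\qquad\|\Gamma_\theta\|_\op=\|K\|_\op,\qquad\Lc(\theta)-\Lc(\ts)=g^T(K-I)g-\log\det K .
\end{gather*}
The spectrum of $K$ lies in $[1/\kappa,\kappa]$, which gives the bound on $\|e\|^2$. By \eqref{eq:contr}, both sides of \eqref{eq:dev} and \eqref{eq:lik} are Lipschitz in $(\theta,\Delta)$ for the norm $|\cdot|_{\ts}$, with constant $\mu\exp(O(\ell))$. This constant does not depend on the system matrices.

It therefore suffices to have the strengthened inequalities on a net of mesh $\mu^{-1}\exp(-O(\ell))$. The pairs $(\theta,\Delta)$ lie in a ball of radius $\kappa$ in dimension $O(d^2)$, so there is such a net with $\exp(O(d^2(\ell+\log C_0)))$ points. A union bound concludes when $C_0$ is large.
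\end{proof}

The algorithm calls Theorem~\ref{thm:info} with $\varepsilon=\frac15$ at $\theta_0,\dots,\theta_T$, each time with fresh randomness and failure probability $\delta/(2T+2)$. Until the end of Section~\ref{app:second}, we work on the event that these calls succeed and Lemma~\ref{lem:dev} holds. It has probability at least $1-\delta$.

\subsection{Accuracy of the first phase}

\begin{lemma}\label{lem:step}
We have $\tr(\theta_t^{-1}\ts)\le2r$ for $t\le T$, and $\Ic_{\theta_t}(\theta_t^+-\ts)^{1/2}\le7r\sqrt\mu$ for $t<T$.
\end{lemma}

\begin{proof}
The trace bound holds at $t=0$ because $\ts\preceq\theta_0$. Suppose it holds at $t$. Then $\|\ts\|_{\theta_t}\le2r$ and $\ts\preceq2r\theta_t$, so $\Gamma=\Gamma_{\theta_t}$ has norm at most $2r$ by \eqref{eq:mono}.

Let $\Delta=\theta_t^\sharp-\ts$ and $\Psi=\Psi_{\theta_t}(\Delta)$. Since $\Theta$ is convex and contains $\ts$, optimality gives $\mathrm Df_t(\theta_t^\sharp)[\Delta]\le0$. By \eqref{eq:der} and the identity $\Psi_{\theta_t}(\theta_t^\sharp-\theta_t)=\Psi+\Gamma-I$, this reads
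\[
\|\Psi\|_F^2+\mu\langle\theta_t^\sharp,\Delta\rangle_{\theta_t}+\lambda\bigl(\tr((\theta_t^\sharp)^{-1}\ts)-r\bigr)\le e^T\Psi e-\tr(\Gamma\Psi).
\]
By \eqref{eq:dev}, the right side is at most
\[
2r\sqrt\mu\,\|\Psi\|_F+2r\mu\|\Delta\|_{\theta_t}\le\tfrac12\|\Psi\|_F^2+\tfrac\mu2\|\Delta\|_{\theta_t}^2+4r^2\mu .
\]
On the left side,
\[
2\langle\theta_t^\sharp,\Delta\rangle_{\theta_t}=\|\theta_t^\sharp\|_{\theta_t}^2+\|\Delta\|_{\theta_t}^2-\|\ts\|_{\theta_t}^2\ge\|\Delta\|_{\theta_t}^2-4r^2 .
\]
Combining these inequalities, and recalling that $\lambda=12r\mu$, we get
\[
\tfrac12\|\Psi\|_F^2+\lambda\tr((\theta_t^\sharp)^{-1}\ts)\le\lambda r+6r^2\mu=18r^2\mu .
\]
Both terms on the left are nonnegative. Hence $\|\Psi\|_F\le6r\sqrt\mu$ and $\tr((\theta_t^\sharp)^{-1}\ts)\le3r/2$.

By \eqref{eq:step} and \eqref{eq:contr}, $\Ic_{\theta_t}(\theta_t^+-\theta_t^\sharp)\le1$, which gives the second claim. As $\theta_t\preceq\kappa\theta_t^\sharp$, \eqref{eq:step} also gives $\theta_t^+\succeq\frac34\theta_t^\sharp$, so $\tr((\theta_t^+)^{-1}\ts)\le2r$. The map $\theta\mapsto\tr(\theta^{-1}\ts)$ is convex, so the trace bound passes to $\theta_{t+1}$.
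\end{proof}

Unrolling the half steps gives
\[
\bar\theta-\ts=2^{-T}(\theta_0-\ts)+\sum_{t<T}2^{t-T}(\theta_t^+-\ts).
\]
They also give $\theta_t\preceq2^{T-t}\bar\theta$, so $\Ic_{\bar\theta}^{1/2}\le2^{T-t}\Ic_{\theta_t}^{1/2}$ by \eqref{eq:mono}. The powers of two cancel in each term of the sum. For the first term, \eqref{eq:contr} gives $\Ic_{\bar\theta}(\theta_0-\ts)^{1/2}\le\kappa\sqrt{Nm}\le2^T$. Therefore
\begin{equation}\label{eq:rho}
\|\Gamma_{\bar\theta}-I\|_F=\Ic_{\bar\theta}(\bar\theta-\ts)^{1/2}\le1+7rT\sqrt\mu\le\rho,\qquad\text{where }\rho=8rT\sqrt\mu .
\end{equation}
Note that $\rho^2=O(d^4\ell^3)$.

Let $a_i\ge1/\kappa$ be the eigenvalues of $\Gamma_{\bar\theta}$. Then $\Rc(\bar\theta)=\sum_i(a_i-1-\log a_i)$. A term with $a_i\ge\frac12$ is at most $(a_i-1)^2/a_i\le2(a_i-1)^2$. A term with $a_i<\frac12$ is at most $\log\kappa\le4(a_i-1)^2\log\kappa$. Hence
\[
\Rc(\bar\theta)\le(2+4\log\kappa)\rho^2=O(d^4\ell^4).
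\]

\subsection{Cost of the first phase}\label{app:cost}

Both phases reduce to problems whose size does not depend on $N$:
\begin{equation}\label{eq:small}
\min_{\theta\in\Theta}\ f(\theta),\qquad f(\theta)=\tr(B\theta)+\tfrac12\Hc(\theta-\vartheta)-\lambda'\log\det\theta,\qquad\lambda'\in\{0,\lambda\}.
\end{equation}
Here $\vartheta\in\Theta$, and $B$ is the gradient at $\vartheta$ either of $\Lc$ or of the quadratic part of $f_t$. By \eqref{eq:der}, \eqref{eq:contr} and the bound on $\|e\|^2$, the oscillation of $f$ on $\Theta$ is at most a known number $\omega=\exp(O(\ell))$.

\begin{lemma}\label{lem:small}
For $\eta'\in(0,1)$, a point of $\Theta$ within $\eta'$ of the solution of \eqref{eq:small}, in the norm $\Hc^{1/2}$, can be found in $O(d^7(\ell+\log\frac1{\eta'}))$ operations.
\end{lemma}

\begin{proof}
We use the barrier method in $\Vb$, with
\[
\phi(\theta)=-\log\det\theta-\log\det(\theta-\theta_0/\kappa)-\log\det(\theta_0-\theta).
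\]
For every $s>0$, the function $sf+\phi$ is self-concordant. On such a function, the damped Newton method reduces an optimality gap $g$ to at most $1$ in $O(1+g)$ steps \cite[Section~4.1]{nesterov}. Each step costs $O(d^6)$.

For $s=1/\omega$, the point $\frac12(1+1/\kappa)\theta_0$ has gap at most $1+r\log2$. Now suppose $\theta$ has gap at most $1$ for some $s$. Moving halfway from $\theta$ to the solution of \eqref{eq:small} raises $\phi$ by at most $3r\log2$, and lowers $f$ by at least $\frac12(f(\theta)-\min f)$. Hence
\[
s\,(f(\theta)-\min f)\le2+6r\log2 .
\]
It follows that $\theta$ has gap $O(r)$ for $2sf+\phi$, so each doubling of $s$ takes $O(r)$ Newton steps. After $O(\ell+\log\frac1{\eta'})$ doublings, $f(\theta)-\min f\le\eta'^2/2$. Strong convexity of $f$ in the norm $\Hc^{1/2}$ concludes.
\end{proof}

To minimize $f_t$, take $\Hc$ at $\theta_t$ and iterate the map that sends $\vartheta$ to the solution of \eqref{eq:small}, with $\lambda'=\lambda$ and $B$ the gradient of the quadratic part of $f_t$. This map fixes $\theta_t^\sharp$. It is a gradient step in the metric $\Hc$ on $\Vb$, followed by a proximal map, which is nonexpansive in that metric. The quadratic part has Hessian $\Gc_{\theta_t}$, and $\frac56\Hc\le\Gc_{\theta_t}\le\frac54\Hc$. So the map contracts by a factor $\frac14$.

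The diameter of $\Theta$ in this metric is $\exp(O(\ell))$, and $\Hc\ge\|\cdot\|_{\theta_t}^2$. Thus $O(\ell)$ iterations, each solved to accuracy $\eta'=\exp(-O(\ell))$, achieve \eqref{eq:step}. One iteration costs $O(Nd^3+d^7\ell)$, by Section~\ref{app:rec} and Lemma~\ref{lem:small}. Adding the cost of Theorem~\ref{thm:info} and multiplying by $T=O(\ell)$ gives $O((N+d^4)d^3\ell^3)$. This proves Theorem~\ref{thm:main}(a).\qed

\subsection{The second phase}\label{app:second}

Assume $\gamma\ge Cd^4\ell^3$. By taking $C$ large, we make $\beta=10\rho/\sqrt\gamma$ smaller than any prescribed absolute constant. Note that $r\mu/\gamma\le\beta^2$.

\paragraph{Localization.} The eigenvalues of $\Psi_*(\bar\theta-\ts)$ are $b_i=1/a_i-1$, and $\min(|b_i|,1)\le2|a_i-1|$. So $h(\bar\theta)\le4\rho^2$ by \eqref{eq:rho}. Let $\tml$ be any global minimizer of $\Lc$ on the compact set $\Theta$. By \eqref{eq:lik}, $h(\tml)\le9\mu\le\rho^2$. Both values are below $\gamma$, so \eqref{eq:h} gives
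\begin{equation}\label{eq:loc}
\Ic_*(\bar\theta-\ts)^{1/2}\le2\rho,\qquad\Ic_*(\tml-\ts)^{1/2}\le\rho .
\end{equation}

\paragraph{Curvature.} Consider the convex set $\Theta'=\{\theta\in\Theta:\Ic_*(\theta-\ts)^{1/2}\le10\rho\}$. Each $\theta\in\Theta'$ has $|\theta-\ts|_{\ts}\le\beta$. By \eqref{eq:mono} and the definition of $\gamma$, for $\Delta\in\Vb$,
\[
\|\Gamma_\theta-I\|_\op=O(\beta),\qquad\Ic_\theta(\Delta)=(1+O(\beta))\,\Ic_*(\Delta),\qquad\mu|\Delta|_\theta^2\le\mu\|\Delta\|_\theta^2=O(\beta^2)\,\Ic_*(\Delta).
\]
Insert these in \eqref{eq:der}, and use \eqref{eq:dev} with $j=2$. We obtain
\[
\mathrm D^2\Lc(\theta)[\Delta,\Delta]=(1+O(\beta))\,\Ic_*(\Delta),\qquad\Gc_{\bar\theta}(\Delta)=(1+O(\beta))\,\Ic_*(\Delta).
\]
For small $\beta$, the form $\Hc$ computed at $\bar\theta$ therefore satisfies, on $\Vb$,
\[
\tfrac12\Ic_*\le\Hc\le2\,\Ic_*,\qquad\tfrac23\Hc\le\mathrm D^2\Lc(\theta)\le\tfrac43\Hc\quad\text{for all }\theta\in\Theta'.
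\]

\paragraph{Convergence.} The map that sends $\vartheta$ to the exact minimizer of \eqref{eq:second} is a projected gradient step in the metric $\Hc$. By the last display it is $\frac13$-Lipschitz on $\Theta'$. Every global minimizer lies in $\Theta'$ and is a fixed point of this map, so $\tml$ is unique.

By \eqref{eq:loc}, the set of points of $\Theta$ within $\Hc^{1/2}$-distance $5\rho$ of $\tml$ contains $\bar\theta$ and is contained in $\Theta'$. Solve each step to accuracy $\eta'<1$ by Lemma~\ref{lem:small}. The iterates then remain in that set, and after $k$ steps their distance to $\tml$ is at most $5\rho\,3^{-k}+\frac32\eta'$.

On $\Vb$ we have $\|\cdot\|_{\ts}^2\le(r/\gamma)\Ic_*\le2\Hc$. Moreover $\Lc$ is $\exp(O(\ell))$-Lipschitz on $\Theta$ for $\|\cdot\|_{\ts}$, by \eqref{eq:der} and the bound on $\|e\|^2$. Both accuracy claims thus hold with $\eta'=\eta\exp(-O(\ell))$ and $k=O(\ell+\log\frac1\eta)$. The cost is one call of Theorem~\ref{thm:info}, $k$ gradients and $k$ calls of Lemma~\ref{lem:small}. This proves Theorem~\ref{thm:main}(b).\qed

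\subsection{The lower bound}\label{app:lower}

We hide the true covariance along the axis of a random rotation.

\begin{lemma}\label{lem:axis}
Let $p$ be odd, let $O$ be uniform on $SO(p)$, and let $u$ be a unit vector with $Ou=u$. Suppose an algorithm makes $k\le p-3$ adaptive products of $O$ or $O^T$ with vectors, and returns a unit vector $\hat u$. Then $\mathbb E(\hat u^Tu)^2\le(k+1)/(p-k)$.
\end{lemma}

\begin{proof}
Condition on the algorithm's randomness. We reveal information in $k$ steps, enough to answer its requests, and maintain the following after step $i$.
\begin{itemize}
\item A subspace $\mathcal V_i$ of dimension $i$ is known, and $O$ equals a matrix $O_i$ multiplied on each side by known orthogonal matrices.
\item The matrix $O_i$ is the identity on $\mathcal V_i$, and $O_iu=u$.
\item Given what has been revealed, the restriction of $O_i$ to $\mathcal V_i^\perp$ is uniform among orthogonal maps of determinant $(-1)^i$.
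\end{itemize}
This holds at $i=0$ with $O_0=O$. A product with $O$ is determined by $w=O_iv$ for a known unit vector $v=v_{i+1}\in\mathcal V_i^\perp$, chosen arbitrarily if the answer is already known. Reveal $w$. Almost surely $w\ne v$. Let $P$ be the reflection in $(v-w)^\perp$, and set $O_{i+1}=PO_i$ and $\mathcal V_{i+1}=\mathcal V_i+\mathbb Rv$. Given $w$, the matrix $O_{i+1}$ is uniform among orthogonal maps that fix $\mathcal V_{i+1}$ pointwise and have determinant $(-1)^{i+1}$. Also $u^Tw=(O_iu)^TO_iv=u^Tv$, so $Pu=u$ and $O_{i+1}u=u$. For a product with $O^T$, apply the same construction to $O_i^T$.

A uniform orthogonal map of determinant $(-1)^{n-1}$ in dimension $n$ almost surely has a fixed space of dimension one. By invariance under conjugation, this line is uniformly distributed. This applies to $O_i$ on $\mathcal V_i^\perp$, because $p$ is odd. The projection of $u$ on $\mathcal V_i^\perp$ lies on that line and has norm at most one. Hence $\mathbb E(v^Tu)^2\le1/(p-i)$ for every unit $v\in\mathcal V_i^\perp$ known after step $i$.

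Finally, $\hat u$ lies in the span of the orthonormal vectors $v_1,\dots,v_k$ and one more known unit vector of $\mathcal V_k^\perp$. Summing the $k+1$ bounds proves the lemma.
\end{proof}

\paragraph{The systems.} Let $p=d(d+1)/2-1$, which is odd because $4$ divides $d$. Fix a linear isometry $\alpha\mapsto Z(\alpha)$ from $\mathbb R^p$ onto the traceless symmetric $d\times d$ matrices with the Frobenius norm, and write $Q=\tau I+Z(\alpha)$. Take $O$ and $u$ as in Lemma~\ref{lem:axis}. Let $o_0=0$, let $o_1,\dots,o_p$ be the rows of $I-O$, and let $o_{p+1}=(1,0,\dots,0)$. The matrices $\Pi_j=I+Z(o_j)/4$ are positive definite, since $\|o_j\|\le2$.

Take $q=d$, $G_n=I$ and $P_0=0$. An \emph{episode of type $j$} lasts $d$ steps. With $c_1,\dots,c_d$ the columns of $\Pi_j^{1/2}$, and time counted within the episode, set
\[
F_1=0,\qquad F_k=\frac{c_kc_{k-1}^T}{\|c_k\|^2}\ \ (k\ge2),\qquad H_k=0\ \ (k<d),\qquad H_d=c_d^T .
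\]
The last measurement of the episode is $\sum_kc_k^Tw_k+v_d$. Its variance is
\[
\sigma_j(\theta)=\tr(\Pi_jQ)+R=d\tau+o_j^T\alpha/4+R .
\]
The other measurements have variance $R$, and all measurements are independent. The record consists of $n_0=d^{50}$ episodes of each type, so $N=n_0d(p+2)\le d^{53}$. We have not tried to reduce this exponent.

The true parameter is
\[
R_*=1,\qquad\tau_*=1,\qquad\alpha_*=u/(p\,u_1).
\]
Then $o_j^T\alpha_*=0$ for $j\le p$, and $o_{p+1}^T\alpha_*=1/p$. So \emph{the law of the record does not depend on $O$}.

The family consists of those $O$ for which $|u_1|\ge2/p$ and $\|(I-O)\alpha\|\ge p^{-2}\|\alpha\|$ for all $\alpha\perp u$. For them $1/p\le\|\alpha_*\|\le\frac12$, so $\ts\in\Theta$. The first condition fails with probability $O(p^{-1/2})$. The nontrivial eigenangles of $O$ have intensity
\[
\frac2\pi\sum_{i=0}^{(p-3)/2}\sin^2\bigl((i+\tfrac12)\varphi\bigr)\le\frac p\pi
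\]
on $[0,\pi]$ \cite[Chapter~3]{meckes}, and the corresponding singular values of $I-O$ are $2\sin(\varphi/2)\ge2\varphi/\pi$. So the second condition fails with probability $O(1/p)$. For large $d$, the matrix $O$ belongs to the family with probability at least $0.9$.

\paragraph{Proof of (i).} Let $\Delta$ have coordinates $(\dot\tau,\dot\alpha,\dot R)$, and let $\dot\sigma_j$ be the induced variation of $\sigma_j$. Put $s^2=\Ic_*(\Delta)/n_0$. Since $\sigma_j(\ts)\le d+2$,
\[
s^2\ge\dot R^2+(d+2)^{-2}\sum_j\dot\sigma_j^2 .
\]
Thus $\dot R$ and $\dot\tau$ are $O(s)$. From $o_j^T\dot\alpha=4(\dot\sigma_j-\dot\sigma_0)$, both $\|(I-O)\dot\alpha\|$ and $|\dot\alpha_1|$ are $O(ps)$. The component of $\dot\alpha$ orthogonal to $u$ is then $O(p^3s)$. As $|u_1|\ge2/p$, the component along $u$ is $O(p^4s)$. Hence $|\Delta|_{\ts}=O(p^4s)$, and $\gamma=\Omega(n_0p^{-8})=\Omega(d^{34})$. Since $\ell=O(\log d)$, this proves (i).

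\paragraph{Proof of (ii).} Draw $O$ uniformly, and draw the record independently from its common law. Given the record, $\Lc$ is a known function of $R$ and the $\sigma_j$. One product with $O$ gives all the $\sigma_j(\theta)$, and one product with $O^T$ then gives the gradient. Two more products give a Hessian--vector product. A method with at most $d^2/100$ queries is therefore simulated with at most $d^2/25$ products, the record being part of the simulator's randomness.

Let $\hat\alpha$ be the traceless coordinates of its output. By Lemma~\ref{lem:axis} and Markov's inequality, for large $d$ the event $(\hat\alpha^Tu)^2>\frac12\|\hat\alpha\|^2$ has probability at most $0.2$. Outside this event, and for $O$ in the family,
\[
\|\hat\alpha-\alpha_*\|\ge\|\alpha_*\|/\sqrt2\ge1/(\sqrt2\,p).
\]
Then $|\hat\theta-\ts|_{\ts}=\Omega(d^{-5/2})$, and \eqref{eq:h} gives $h(\hat\theta)=\Omega(d^{29})$. For each $O$ in the family, \eqref{eq:lik} holds with probability at least $0.95$. When it does,
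\[
\Lc(\hat\theta)-\min_\Theta\Lc\ge h(\hat\theta)/9-\mu\ge d^{27}\ge\sqrt N .
\]
So with probability at least $1-0.1-0.2-0.05>\frac12$, the matrix $O$ is in the family and this inequality holds. Averaging over $O$ yields a member of the family with the stated property.\qed

\end{document}
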